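\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\TS}{\mathcal{TS}}
\newcommand{\ADSB}{\mathcal{ADSB}}
\newcommand{\ADCB}{\mathcal{ADCB}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\begin{document}

\title{A Deviation Bound with the Best Constant for Synchronization of Multi-Weighted and Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of identical one-sided Lipschitz systems coupled through several strongly connected directed layers. Liu proved that two layers synchronize under strong coupling if the Chebyshev distance between their normalized left eigenvectors (NLEVec) is at most the sum of two deviation bounds, and conjectured that this condition can be dropped. We replace the bound by one that is strictly larger for every coupling matrix, and larger by a factor of order $N^{3/2}$ for a directed cycle of $N$ nodes. The resulting pairwise test covers any number of layers and all symmetric positive definite inner matrices. Its constant is best possible for every $N\ge4$: if the bound is multiplied by any number above one, the test admits a network that fails to synchronize at every coupling strength. Hence the conjecture is false. For multi-weighted networks, the condition can be dropped for all networks of a given size exactly when there are two nodes, or three nodes and two layers. For given positive diagonal inner matrices, it can be dropped for all networks exactly when these matrices are proportional. The bound for pinning control is also enlarged.
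\end{abstract}

\section{Introduction}

Synchronization of a directed network with one coupling matrix is well understood. If the graph is strongly connected, the inner matrix is positive definite and the nodes are one-sided Lipschitz, then strong coupling synchronizes the network \cite{wu2005}, \cite{luchen}. The proof weights the nodes by the normalized left eigenvector (NLEVec) for the zero eigenvalue of the coupling matrix. The same weights serve for pinning control \cite{pin}.

In a complex network with multi-weights (CNMWs), each layer $G^m$ has its own NLEVec $\xi^m$. Liu \cite{liu} introduced an allowable deviation bound $\ADSB$. Theorem 3 of \cite{liu} gives synchronization of two layers with positive diagonal inner matrices, under strong coupling, when
\begin{align}\label{old}
\|\xi^1-\xi^2\|_\infty\le\ADSB(G^1)+\ADSB(G^2).
\end{align}
It is conjectured there that (\ref{old}) is unnecessary.

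Two other lines of work are close to ours. Wu \cite{wu2021}, building on \cite{wuchua}, gave a matrix inequality that is sufficient for synchronization of several layers, and established its feasibility in cases such as strongly connected balanced layers. The journal version \cite{liuj} of \cite{liu} and its sequel \cite{xuliu} use a separate NLEVec for each state coordinate. For diagonal inner matrices, this removes (\ref{old}) when the nodes are globally Lipschitz. We shall see that it does not do so when they are only one-sided Lipschitz. It is also known that consensus algorithms may lack a common quadratic Lyapunov function \cite{ot}, and that adding directed links may destroy synchronization at a fixed coupling strength \cite{pade}. Neither fact implies failure at every coupling strength.

This leaves the question of how far apart the NLEVec may be. Our contributions, all for one-sided Lipschitz nodes and strongly connected layers, are as follows.

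1. We define a bound $\B(G)$ that always exceeds $\ADSB(G)$. It has an explicit lower estimate involving the square root of the spectral gap, whereas $\ADSB$ is linear in the gap.

2. We prove that any number of layers, with symmetric positive definite inner matrices, synchronize under strong coupling if $\|\xi^l-\xi^m\|_\infty<\B(G^l)+\B(G^m)$ for all $l,m$ (Theorem \ref{main}). For every number of nodes $N\ge4$, the right-hand side cannot be multiplied by any constant larger than one (Theorem \ref{sharp}).

3. We disprove the conjecture of \cite{liu}. We then determine exactly for which numbers of nodes and layers (Theorem \ref{size}), and for which positive diagonal inner matrices (Theorem \ref{inner}), no deviation condition is needed.

Section \ref{single} develops the bounds for one coupling matrix. Section \ref{multi} treats synchronization and control of CNMWs, and Section \ref{con} concludes.

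\section{Deviation bounds for a single-weighted and directed network}\label{single}

We begin with the question: \emph{how far can the weights of a Lyapunov function move away from the NLEVec while the coupling remains dissipative?}

\subsection{Synchronization problem}

Consider the network
\begin{align*}
\dot z_i=h(z_i)+c\sum_{j=1}^NG_{ij}\Gamma z_j,\quad i=1,\dots,N,
\end{align*}
where $N\ge2$, $z_i\in\R^n$, $c>0$, and $\Gamma$ is symmetric positive definite. The function $h$ is continuous and, for some $L_h>0$,
\begin{align}\label{osl}
(x-y)^T(h(x)-h(y))\le L_h|x-y|^2,\quad x,y\in\R^n.
\end{align}
Here $|\cdot|$ is the Euclidean norm. Throughout, a \emph{coupling matrix} is a Metzler matrix $G$ with zero row sums and a strongly connected graph. Its NLEVec $\xi>0$ satisfies $\xi^TG=0$ and $\xi^T\one=1$.

Write $\Xi=\diag(\xi)$, $d_i=-G_{ii}>0$ and $\TS=\{x\in\R^N:\one^Tx=0\}$. The form
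\begin{align*}
\E(x)=-x^T\Xi Gx=\frac12\sum_{i\ne j}\xi_iG_{ij}(x_i-x_j)^2
\end{align*}
vanishes only on multiples of $\one$. Its minimum on the unit sphere of $\TS$ is the spectral gap $\mu>0$, denoted $|\lambda_2(G_\xi)|$ in \cite{liu}. The bound of \cite{liu} is
\begin{align*}
\ADSB(G)=\frac{\mu}{2\sqrt N\|G\|_1}.
\end{align*}

\begin{mydef}
The deviation bound of a coupling matrix $G$ is
\begin{align}\label{defB}
\B(G)=\frac{\alpha}{1+N\alpha},\qquad
\alpha=\min_{\xi^Tx=0,\ x\ne0}\frac{\E(x)}{|x|\,|Gx|}.
\end{align}
\end{mydef}

The minimum exists and is positive, because the hyperplane $\xi^Tx=0$ does not contain $\one$. The quotient is a weighted analogue of Gustafson's cosine of an operator \cite{gus}.

For a positive vector $\theta$, put $\Theta=\diag(\theta)$ and $Q_\theta=\Theta-\theta\theta^T/(\one^T\theta)$, so that
\begin{align}\label{Qtheta}
x^TQ_\theta x=\frac1{\one^T\theta}\sum_{i<j}\theta_i\theta_j(x_i-x_j)^2.
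\end{align}
For normalized $\theta$ this is the form used in \cite{liu}. We do not normalize $\theta$, which will allow a pairwise test for many layers.

\begin{mythm}\label{key}
If $\theta>0$ and $\|\theta-\xi\|_\infty\le q\B(G)$ with $0\le q<1$, then
\begin{align*}
x^TQ_\theta Gx\le-(1-q)\E(x),\quad x\in\R^N.
\end{align*}
\end{mythm}

\begin{proof}
Neither side changes when a multiple of $\one$ is added to $x$, so assume $\xi^Tx=0$. Let $\delta=\theta-\xi$ and $b=\|\delta\|_\infty$. Since also $\xi^TGx=0$,
\begin{align*}
x^TQ_\theta Gx+\E(x)=\sum_i\delta_ix_i(Gx)_i-\frac{(\delta^Tx)(\delta^TGx)}{\one^T\theta}.
\end{align*}
We have $Nb\le N\B(G)<1$, $\one^T\theta\ge1-Nb$ and $|\delta|^2\le Nb^2$. Hence the right-hand side is at most
\begin{align*}
\Big(b+\frac{Nb^2}{1-Nb}\Big)|x|\,|Gx|&=\frac{b}{1-Nb}|x|\,|Gx|\\
&\le\frac{q\B(G)}{1-N\B(G)}|x|\,|Gx|\\
&=q\alpha|x|\,|Gx|\le q\E(x).\qedhere
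\end{align*}
\end{proof}

We next compare the two bounds.

\begin{mythm}\label{compare}
Every coupling matrix satisfies $\B(G)>\ADSB(G)$ and
\begin{align}\label{root}
\alpha\ge\frac1{|\xi|}\sqrt{\frac{\mu}{2N}\min_i\frac{\xi_i}{d_i}}.
\end{align}
\end{mythm}

\begin{proof}
Let $\xi^Tx=0$, and let $y$ be the orthogonal projection of $x$ onto $\TS$. Then $x=y-(\xi^Ty)\one$, $Gx=Gy$, and $\E(x)=\E(y)\ge\mu|y|^2$. Moreover,
\begin{align}\label{proj}
|x|^2=|y|^2+N\big((\xi-\one/N)^Ty\big)^2\le N|\xi|^2|y|^2.
\end{align}
The Cauchy--Schwarz inequality gives $(Gx)_i^2\le d_i\sum_{j\ne i}G_{ij}(x_j-x_i)^2$, so
\begin{align}\label{cs}
\sum_i\frac{\xi_i}{d_i}(Gx)_i^2\le2\E(x).
\end{align}
Multiplying the resulting estimates for $|x|^2$ and $|Gx|^2$ proves (\ref{root}).

Next, $\|G\|_\infty=2\max_id_i\le2\|G\|_1$, so $\|G\|_2^2\le\|G\|_1\|G\|_\infty\le2\|G\|_1^2$. With (\ref{proj}) and $|\xi|\le1$, this yields
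\begin{align*}
\alpha\ge\frac{\mu}{\sqrt{2N}\|G\|_1}=\sqrt2\,\ADSB(G).
\end{align*}
Evaluating $\E$ at $e_i-\one/N$, where $e_i$ is the $i$th coordinate vector, gives $\mu(N-1)/N\le\xi_id_i$. Divide by $d_i$ and sum over $i$. Since $2\sum_id_i=\sum_{i,j}|G_{ij}|\le N\|G\|_1$,
\begin{align*}
1\ge\frac{\mu(N-1)}N\sum_i\frac1{d_i}
\ge\frac{\mu(N-1)N}{\sum_id_i}\ge\frac{2\mu(N-1)}{\|G\|_1}.
\end{align*}
For $N\ge3$ it follows that
\begin{align*}
\frac{\ADSB(G)}{\B(G)}&=\frac{\ADSB(G)}\alpha+N\ADSB(G)\\
&\le\frac1{\sqrt2}+\frac{\sqrt N}{4(N-1)}\le\frac1{\sqrt2}+\frac{\sqrt3}8<1.
\end{align*}
For $N=2$, the matrix $G$ is a positive multiple of $\one\xi^T-I$. Direct calculation gives $\alpha=\xi_1\xi_2/|\xi|^2$, $\B(G)=\xi_1\xi_2$ and $\ADSB(G)=\xi_1\xi_2/\sqrt2$.
\end{proof}

{\bf Example 1:} For the directed cycle with unit weights, $\xi=\one/N$ and $\E(x)=|Gx|^2/(2N)$. The minimum of $|Gx|/|x|$ on $\TS$ is $2s$, where $s=\sin(\pi/N)$. Thus $\mu=2s^2/N$ and $\alpha=s/N$, and (\ref{root}) is an equality. We obtain
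\begin{align*}
\B(G)&=\frac{s}{N(1+s)}\sim\frac{\pi}{N^2},\\
\ADSB(G)&=\frac{s^2}{2N^{3/2}}\sim\frac{\pi^2}{2N^{7/2}}.
\end{align*}
For $N=100$ the new bound is more than $600$ times the old one.

\begin{myrem}
Any positive lower estimate can replace $\alpha$ in the sufficient conditions of this paper. One choice is (\ref{root}). Another, for any $t>0$, is the least generalized eigenvalue of $2\E(x)$ relative to $t|x|^2+|Gx|^2/t$ on the hyperplane $\xi^Tx=0$.
\end{myrem}

\subsection{Control problem}

Pinning replaces $G$ by $\tilde G=G-\diag(\kappa)$, where $\kappa\ge0$ and $\kappa\ne0$. The form
\begin{align*}
\tilde\E(x)=-x^T\Xi\tilde Gx=\E(x)+\sum_i\xi_i\kappa_ix_i^2
\end{align*}
is positive definite. Let $\tilde\mu$ be its least eigenvalue. The control bound of \cite{liu} is $\ADCB(\tilde G)=\tilde\mu/(\sqrt N\|\tilde G\|_1)$.

\begin{mydef}
The deviation bound for control is
\begin{align*}
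\B_c(\tilde G)=\min_{x\ne0}\frac{\tilde\E(x)}{|x|\,|\tilde Gx|}.
\end{align*}
\end{mydef}

\begin{mythm}\label{keyc}
If $\|\theta-\xi\|_\infty\le q\B_c(\tilde G)$ with $0\le q<1$, then $x^T\Theta\tilde Gx\le-(1-q)\tilde\E(x)$ for all $x$. Moreover, $\B_c(\tilde G)>\sqrt{N/2}\,\ADCB(\tilde G)$ and
\begin{align*}
\B_c(\tilde G)\ge\sqrt{\frac{\tilde\mu}2\min_i\frac{\xi_i}{d_i+\kappa_i}}.
\end{align*}
\end{mythm}

\begin{proof}
The first claim follows from $x^T(\Theta-\Xi)\tilde Gx\le\|\theta-\xi\|_\infty|x|\,|\tilde Gx|$. Every column of $\tilde G$ has a nonzero off-diagonal entry, so $\|\tilde G\|_\infty\le2\max_i|\tilde G_{ii}|<2\|\tilde G\|_1$. Hence $\B_c(\tilde G)\ge\tilde\mu/\|\tilde G\|_2>\tilde\mu/(\sqrt2\|\tilde G\|_1)$, which is the second claim. As in (\ref{cs}), $\sum_i\xi_i(\tilde Gx)_i^2/(d_i+\kappa_i)\le2\tilde\E(x)$. Together with $\tilde\mu|x|^2\le\tilde\E(x)$, this gives the third.
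\end{proof}

\section{Synchronization and control with several directed weights}\label{multi}

We now consider
\begin{align}\label{net}
\dot z_i=h(z_i)+c\sum_{m=1}^M\sum_{j=1}^NG^m_{ij}\Gamma^mz_j.
\end{align}
Each $G^m$ is a coupling matrix, with NLEVec $\xi^m$ and gap $\mu_m$. Each $\Gamma^m$ is symmetric positive definite, with least eigenvalue $\gamma_m$. The vector field of (\ref{net}) is continuous and one-sided Lipschitz, so solutions exist and are unique for all $t\ge0$.

We call the coupling $(G^m,\Gamma^m)_{m=1}^M$ \emph{synchronizing} if, for every continuous $h$ satisfying (\ref{osl}), there is $c_0$ such that all solutions with $c>c_0$ satisfy $z_i(t)-z_j(t)\to0$ for all $i,j$. The number $c_0$ may depend on $h$ in any way. The conjecture of \cite{liu} requires a positive answer to the question: \emph{is every coupling with positive diagonal inner matrices synchronizing?}

Below, $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

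{\bf Example 2:} Take the cubic Stuart--Landau nonlinearity
\begin{align}\label{cubic}
h(z)=-|z|^2(3I+5J)z,\quad z\in\R^2.
\end{align}
If $\phi$ is the angle from $z$ to $p$, then
\begin{align*}
p^TDh(z)p=-|z|^2|p|^2(6+3\cos2\phi+5\sin2\phi)\le0.
\end{align*}
So (\ref{osl}) holds with every $L_h>0$.

Let $N=4$ and $M=2$. In both layers node $i$ receives only from node $i+1$ (mod $4$), and
\begin{align*}
(G^1_{i,i+1})_i&=(1,209,1,209),&\Gamma^1&=\diag(211,1),\\
(G^2_{i,i+1})_i&=(209,1,209,1),&\Gamma^2&=\diag(1,211).
\end{align*}
Either layer alone synchronizes for every $c>0$ (Theorem \ref{main} below, with $M=1$). We claim that \emph{the two layers together have a locally exponentially stable non-synchronous equilibrium for every $c>0$}.

Put $z_j=J^{j-1}u_j$ and $D=\Gamma^1+209\Gamma^2=420\,\diag(1,105)$. Conjugation by $J$ exchanges $\Gamma^1$ and $\Gamma^2$, and $h(Jz)=Jh(z)$. Hence (\ref{net}) becomes
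\begin{align*}
\dot u_j=h(u_j)+cD(Ju_{j+1}-u_j).
\end{align*}
When all $u_j$ equal $\sigma(3,2)^T$, the right-hand side is $(2100c\sigma-13\sigma^3)(-1,21)^T$. Thus $\sigma^2=2100c/13$ gives an equilibrium, at which the $z_j$ are the vertices of a square.

Let $(p_j,r_j)^T$ be the variation of $u_j$. In the time $\sigma^2t/5$, the linearization is
\begin{align*}
p_j'&=-178p_j+345r_j-13r_{j+1},\\
r_j'&=-955p_j-1980r_j+1365p_{j+1}.
\end{align*}
Therefore
\begin{align*}
\tfrac12(4|p|^2+|r|^2)'\le-712|p|^2+1842|p||r|-1980|r|^2.
\end{align*}
The right-hand side is negative definite because $921^2<712\cdot1980$. This proves the claim.

\subsection{Some discussions}

The failure in Example 2 is robust. Add any fixed linear term to (\ref{cubic}), for instance the term $z$, which turns each node into a limit-cycle oscillator. After scaling the states by $\sqrt c$ and time by $c$, this is a perturbation of order $1/c$. By the implicit function theorem, the stable non-synchronous equilibrium persists for all large $c$.

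\begin{myrem}
For diagonal inner matrices, coordinate $k$ is coupled through the matrix $\sum_m\Gamma^m_{kk}G^m$. The technique of \cite{liuj}, \cite{xuliu} weights that coordinate by the NLEVec of this matrix. If $h$ is globally Lipschitz, its contribution to the derivative of the resulting Lyapunov function is at most a constant times that function, so strong coupling succeeds. Inequality (19) in the arXiv version of \cite{xuliu} uses such an estimate under (\ref{osl}) alone. Example 2 shows that this estimate is not valid in general, since it would exclude the equilibrium for large constant $c$.
\end{myrem}

We therefore use the same weights for all coordinates. The following lemma is a form of the criterion in \cite{wuchua} and \cite[Theorem 3.1]{wu2021}. We include its short proof.

\begin{mylem}\label{lyap}
Let $Q$ be symmetric and positive definite on $\TS$, with $x^TQx=\sum_{i<j}w_{ij}(x_i-x_j)^2$ and $w_{ij}\ge0$. Suppose that $x^TQG^mx\le-\rho_mx^TQx$ on $\TS$, with $\rho_m>0$, for every $m$. Then $V=\sum_{i<j}w_{ij}|z_i-z_j|^2$ satisfies
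\begin{align*}
\dot V\le2\Big(L_h-c\sum_m\rho_m\gamma_m\Big)V
\end{align*}
along (\ref{net}). In particular, the coupling is synchronizing.
\end{mylem}

\begin{proof}
By (\ref{osl}) applied to each pair of nodes, $h$ contributes at most $2L_hV$. Layer $m$ contributes $2cZ^T(QG^m\otimes\Gamma^m)Z$, where $Z$ stacks the $z_i$. The assumed inequality extends to $\R^N$, since $Q\one=G^m\one=0$. Applying it to each coordinate in an orthonormal eigenbasis of $\Gamma^m$ bounds this contribution by $-2c\rho_m\gamma_mV$.
\end{proof}

\subsection{Synchronization for a network with $M$ weighted matrices}

Put $\bar\xi=\max_{m,i}\xi^m_i$. Our main result is the following.

\begin{mythm}\label{main}
For network (\ref{net}) with $h$ satisfying (\ref{osl}), suppose that
\begin{align}\label{new}
q:=\max_{l,m}\frac{\|\xi^l-\xi^m\|_\infty}{\B(G^l)+\B(G^m)}<1,
\end{align}
and let
\begin{align*}
\rho=\frac{1-q}{\bar\xi}\sum_{m=1}^M\mu_m\gamma_m.
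\end{align*}
Then every solution satisfies $|z_i(t)-z_j(t)|=O(e^{(L_h-c\rho)t})$. Thus the network synchronizes exponentially whenever $c>L_h/\rho$.
\end{mythm}

\begin{proof}
Fix $i$. By (\ref{new}), the intervals
\begin{align*}
[\xi^m_i-q\B(G^m),\ \xi^m_i+q\B(G^m)],\quad m=1,\dots,M,
\end{align*}
meet pairwise. Each also meets $[\min_m\xi^m_i,\max_m\xi^m_i]$. Finitely many pairwise intersecting intervals have a common point, so these $M+1$ intervals share a point $\theta_i$.

The resulting vector satisfies $0<\theta_i\le\bar\xi$ and $\|\theta-\xi^m\|_\infty\le q\B(G^m)$ for all $m$. For $x\in\TS$, Theorem \ref{key} and $x^TQ_\theta x\le\bar\xi|x|^2$ give
\begin{align*}
x^TQ_\theta G^mx\le-(1-q)\mu_m|x|^2\le-\frac{(1-q)\mu_m}{\bar\xi}x^TQ_\theta x.
\end{align*}
By (\ref{Qtheta}), Lemma \ref{lyap} applies with $Q=Q_\theta$.
\end{proof}

\begin{myrem}
By Theorem \ref{compare}, condition (\ref{old}) implies (\ref{new}) for $M=2$. Every layer contributes a positive term to $\rho$. The inner matrices need not be diagonal or commute. The closed form of $\rho$ is chosen for convenience, and optimizing $Q$ in Lemma \ref{lyap} may give a smaller coupling strength.
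\end{myrem}

We now show that the number $1$ in (\ref{new}) cannot be increased, whatever method of proof is used. We use the logarithmic twist
\begin{align}\label{twist}
h(z)=L_h\log(1+|z|^2)Jz,\quad z\in\R^2,
\end{align}
a familiar type of field whose Jacobian is unbounded but has bounded symmetric part. Both $h$ and $-h$ satisfy (\ref{osl}), because
\begin{align*}
|p^TDh(z)p|=\frac{2L_h|p^TJz|\,|p^Tz|}{1+|z|^2}\le L_h|p|^2.
\end{align*}

\begin{mythm}\label{sharp}
Let $N\ge4$, $K>1$ and $L_h>0$, and let $h$ be given by (\ref{twist}). There are $N\times N$ coupling matrices $G^1,G^2$ with
\begin{align*}
\|\xi^1-\xi^2\|_\infty<K\big(\B(G^1)+\B(G^2)\big),
\end{align*}
and positive diagonal $2\times2$ matrices $\Gamma^1,\Gamma^2$, such that (\ref{net}) has a non-synchronous equilibrium for every $c>0$.
\end{mythm}

\begin{proof}
For small $\epsilon>0$, put $s=1-\epsilon^3$ and
\begin{align*}
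\lambda=s\sqrt{1+\epsilon^2}-1=\epsilon^2/2+O(\epsilon^3)>0.
\end{align*}
Define
\begin{align*}
F&=\begin{bmatrix}-(1-\epsilon)&1-\epsilon\\1+\epsilon&-(1+\epsilon)\end{bmatrix},\\
\xi^1&=\tfrac1N(1+\epsilon,1-\epsilon,1+\epsilon,1-\epsilon,1,\dots,1)^T,\\
G^1&=\diag(F,F,0_{N-4})+\lambda\big(\one(\xi^1)^T-I\big).
\end{align*}
Then $G^1$ is a coupling matrix with NLEVec $\xi^1$. Obtain $G^2$ and $\xi^2$ by the relabeling $1\to2\to3\to4\to1$. The same relabeling takes $G^2$ back to $G^1$, and $\|\xi^1-\xi^2\|_\infty=2\epsilon/N$. Let
\begin{align*}
\Gamma^1=\tfrac12\diag(1+s,1-s),\quad\Gamma^2=\tfrac12\diag(1-s,1+s).
\end{align*}

We first estimate $\B(G^1)=\B(G^2)$ by the argument of the Kantorovich inequality. Write $\|x\|_*^2=\sum_i\xi^1_ix_i^2$. On the hyperplane $(\xi^1)^Tx=0$, the matrix $G^1$ is self-adjoint for the associated inner product, with eigenvalues $-\lambda$ and $-2-\lambda$. For $x$ in this hyperplane with $\|x\|_*=1$, it follows that
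\begin{align*}
\|G^1x\|_*^2=2(1+\lambda)\E(x)-\lambda(2+\lambda)\le\frac{(1+\lambda)^2}{\lambda(2+\lambda)}\E(x)^2.
\end{align*}
Since $\|y\|_*^2\ge(1-\epsilon)|y|^2/N$ for all $y$, we get
\begin{align*}
N\alpha\ge(1-\epsilon)\frac{\sqrt{\lambda(2+\lambda)}}{1+\lambda}=\epsilon+O(\epsilon^2).
\end{align*}
The bound (\ref{defB}) increases with $\alpha$, so $N\B(G^m)\ge\epsilon+O(\epsilon^2)$. Hence $q\le1+O(\epsilon)<K$ for small $\epsilon$.

Now put $z_j=J^{j-1}u$ for $j\le4$, and $z_j=0$ for $j>4$. Both weighted means $\sum_j\xi^m_jz_j$ vanish, so the nodes $j>4$ are at rest. As $\Gamma^1+\Gamma^2=I$, the coupling term at node $1$ is $cTu$, where
\begin{align*}
T&=(1-\epsilon)\Gamma^1(J-I)-(1+\epsilon)\Gamma^2(J+I)-\lambda I\\
&=-(1+\lambda)I-\epsilon J+s\begin{bmatrix}\epsilon&-1\\-1&-\epsilon\end{bmatrix}.
\end{align*}
The relabeling exchanges the $G^m$, and conjugation by $J$ exchanges the $\Gamma^m$. So the coupling term at node $j\le4$ is $cJ^{j-1}Tu$.

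Choose $u$ to be an eigenvector of $\left[\begin{smallmatrix}\epsilon&-1\\-1&-\epsilon\end{smallmatrix}\right]$ for the eigenvalue $\sqrt{1+\epsilon^2}$. The definition of $\lambda$ gives $Tu=-\epsilon Ju$. Given $c>0$, scale $u$ so that $L_h\log(1+|u|^2)=c\epsilon$. Then $u\ne0$, and $h(z_j)=c\epsilon Jz_j$ cancels the coupling term at every node.
\end{proof}

\subsection{Networks that need no deviation condition}

Theorem \ref{sharp} does not say that (\ref{new}) is necessary for each individual network. We next find all cases in which the size alone, or the diagonal inner matrices alone, make a deviation condition unnecessary.

\begin{mythm}\label{size}
Let $N\ge2$ and $M\ge2$. If $N=2$ or $(N,M)=(3,2)$, then every coupling in (\ref{net}) is synchronizing. For every other pair $(N,M)$ there are coupling matrices, positive diagonal inner matrices of order $n\le3$, and a smooth $h$ satisfying (\ref{osl}), such that (\ref{net}) has a non-synchronizing solution for every $c>0$.
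\end{mythm}

\begin{proof}
\emph{Case 1: $N=2$.} Apply Lemma \ref{lyap} with $w_{12}=1$ and $\rho_m=G^m_{12}+G^m_{21}$.

\emph{Case 2: $N=3$, $M=2$.} Let $\mathcal W$ be the triangle of nonnegative vectors $w=(w_{12},w_{13},w_{23})$ with sum one. Let $Q(w)$ be the matrix of the form $\sum_{i<j}w_{ij}(x_i-x_j)^2$. For a coupling matrix $G$, the set
\begin{align*}
\mathcal W(G)=\{w\in\mathcal W:x^TQ(w)Gx<0\text{ on }\TS\setminus\{0\}\}
\end{align*}
is convex. We show that it meets every side of $\mathcal W$. By relabeling, it suffices to treat the side $w_{12}=0$.

In the variables $y=(x_1-x_3,x_2-x_3)^T$, the equation $\dot x=Gx$ becomes $\dot y=Ay$, with
\begin{align*}
A_{11}=-d_1-G_{31}<0,\qquad A_{22}=-d_2-G_{32}<0.
\end{align*}
The eigenvalues of $A$ are the nonzero eigenvalues of $G$. They have negative real parts, so $\det A>0$.

Such a matrix is diagonally stable \cite{cross}. Indeed, $\diag(1,t)A$ with $t>0$ has negative definite symmetric part if $(A_{12}+tA_{21})^2<4tA_{11}A_{22}$. This holds for $t=|A_{12}/A_{21}|$ if $A_{12}A_{21}\ne0$, for small $t$ if $A_{12}=0$, and for large $t$ if $A_{21}=0$. Hence $(0,1,t)/(1+t)\in\mathcal W(G)$.

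For $m=1,2$, choose a point of $\mathcal W(G^m)$ on each side, and let $C^m\subset\mathcal W(G^m)$ be the convex hull of these three points. If $C^1$ and $C^2$ were disjoint, some affine function would be positive on $C^1$ and negative on $C^2$. It would then have opposite signs at the two ends of each side of a triangle, which is impossible.

So some $w$ lies in $\mathcal W(G^1)\cap\mathcal W(G^2)$. The strict inequality defining these sets shows that $Q(w)$ has no nonzero null vector in $\TS$. By compactness of the unit sphere of $\TS$, Lemma \ref{lyap} applies.

\emph{Case 3: $N=M=3$.} Let node $i$ receive only from node $i+1$ (mod $3$), with $G^m_{i,i+1}=40$ if $m=i$ and $G^m_{i,i+1}=1$ otherwise. Take $n=3$ and $\Gamma^m=I+42e_me_m^T$. The coupling term at node $i$ is
\begin{align*}
c(84I+1638e_ie_i^T)(z_{i+1}-z_i).
\end{align*}
Let $R$ be the rotation about $\one$ with $Re_i=e_{i+1}$, and let $u=(1,-4,3)^T\perp\one$. Then $Ru-u=(2,5,-7)^T$, $\one\times u=(7,-2,-5)^T$, and
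\begin{align*}
(84I+1638e_1e_1^T)(Ru-u)=1092\,\one+336\,\one\times u.
\end{align*}
With $P$ the orthogonal projection onto $\one^\perp$, put
\begin{align*}
h(z)=-\frac{L_h}{\sqrt3}\log(1+|Pz|^2)\,\one\times z.
\end{align*}
Up to sign, this is (\ref{twist}) applied to $Pz$ in the plane $\one^\perp$, so (\ref{osl}) holds. Given $c>0$, choose $r>0$ with $L_h\log(1+26r^2)=336\sqrt3\,c$. By the symmetry under $R$,
\begin{align*}
z_i(t)=rR^{i-1}u+1092\,crt\,\one
\end{align*}
solves (\ref{net}). The differences between its nodes are constant and nonzero.

\emph{Case 4: the remaining pairs.} Theorem \ref{sharp} covers $N\ge4$ with $M=2$. Replacing a layer $(G,\Gamma)$ by two copies of $(G,\Gamma/2)$ increases $M$ without changing (\ref{net}). Applied to Theorem \ref{sharp} and to Case 3, this gives all remaining pairs.
\end{proof}

\begin{mythm}\label{inner}
Fix positive diagonal matrices $\Gamma^1,\dots,\Gamma^M$. If they are all proportional, then the coupling is synchronizing for every $N$ and all coupling matrices $G^m$. Otherwise there are $N$, coupling matrices with all off-diagonal entries positive, and a cubic polynomial $h$ satisfying (\ref{osl}) for every $L_h>0$, such that (\ref{net}) has a non-synchronous equilibrium for every $c>0$.
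\end{mythm}

\begin{proof}
If $\Gamma^m=a_m\Gamma^1$, then (\ref{net}) has the single weight $\sum_ma_mG^m$, and Theorem \ref{main} applies with $M=1$.

Otherwise, after relabeling layers and coordinates, $\Gamma^1_{11}/\Gamma^2_{11}\ne\Gamma^1_{22}/\Gamma^2_{22}$. Let $h$ act by (\ref{cubic}) on the first two coordinates and by zero on the others. Set the other coordinates of every node to zero. As the $\Gamma^m$ are diagonal, we may now assume $n=2$. Write $v=-h$.

Let $S=\{J^j(3,2)^T:0\le j\le3\}$. For $k\ge3$, let $U_k$ be the vertex set of a regular $k$-gon on the unit circle, and put $P_k=S+k^{-1}U_k$. For $p\in P_k$, let $C_p$ be the convex cone generated by
\begin{align*}
\Gamma^m(p'-p),\qquad p'\in P_k,\quad m=1,2.
\end{align*}
We claim that, for some $k$, the vector $v(p)$ lies in the interior of $C_p$ for every $p\in P_k$.

Suppose not. By separation, for each $k$ there are a point $p_k=s_k+u_k/k$, with $s_k\in S$ and $u_k\in U_k$, and a unit vector $\nu_k$, such that
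\begin{align*}
\nu_k^Tv(p_k)\ge0,\qquad(\Gamma^m\nu_k)^T(p'-p_k)\le0
\end{align*}
for all $p'\in P_k$ and $m=1,2$. Thus the inner product with $\Gamma^m\nu_k$ is maximized over $S$ at $s_k$, and over $U_k$ at $u_k$. The latter forces both $\Gamma^1\nu_k$ and $\Gamma^2\nu_k$ to make an angle at most $\pi/k$ with $u_k$.

Pass to a subsequence on which $\nu_k\to\nu$ and $s_k=s$. Then $\nu^Tv(s)\ge0$, and $\Gamma^1\nu$ is parallel to $\Gamma^2\nu$. Since the two diagonal ratios differ, $\nu=J^j(1,0)^T$ for some $j$, and $\Gamma^1\nu$ is a positive multiple of $\nu$. The only maximizer over $S$ in this direction is $s=J^j(3,2)^T$. But then $v(s)=13J^j(-1,21)^T$, so $\nu^Tv(s)=-13$. This contradiction proves the claim.

Fix such a $k$, and take $P_k$ as the set of nodes. For small $\eta>0$, the vector $v(p)-\eta\sum_{m=1}^M\sum_{p'\ne p}\Gamma^m(p'-p)$ still lies in $C_p$ for every $p$. Hence there are numbers $G^m_{pp'}\ge\eta$ with
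\begin{align*}
v(p)=\sum_{m=1}^M\sum_{p'\ne p}G^m_{pp'}\Gamma^m(p'-p).
\end{align*}
Choose the diagonal entries to give zero row sums. Since $h$ is homogeneous of degree three, $z_p=\sqrt c\,p$ is an equilibrium of (\ref{net}) for every $c>0$.
\end{proof}

\subsection{Control for a network with $M$ weighted matrices}

Let the target satisfy $\dot z=h(z)$, and consider
\begin{align}\label{netc}
\dot z_i=h(z_i)+c\sum_{m=1}^M\Gamma^m\Big[\sum_{j=1}^NG^m_{ij}z_j-\kappa^m_i(z_i-z)\Big],
\end{align}
where each vector $\kappa^m$ is nonnegative and nonzero. Define $\tilde G^m$ and $\tilde\mu_m$ as in Section \ref{single}.

\begin{mythm}\label{control}
For network (\ref{netc}) with $h$ satisfying (\ref{osl}), suppose that
\begin{align*}
\tilde q:=\max_{l,m}\frac{\|\xi^l-\xi^m\|_\infty}{\B_c(\tilde G^l)+\B_c(\tilde G^m)}<1,
\end{align*}
and let $\tilde\rho=(1-\tilde q)\sum_m\tilde\mu_m\gamma_m/\bar\xi$. If $c>L_h/\tilde\rho$, then $z_i(t)-z(t)\to0$ exponentially for all $i$.
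\end{mythm}

\begin{proof}
The interval argument of Theorem \ref{main} gives $\theta$ with $0<\theta_i\le\bar\xi$ and $\|\theta-\xi^m\|_\infty\le\tilde q\B_c(\tilde G^m)$ for all $m$. By Theorem \ref{keyc},
\begin{align*}
x^T\Theta\tilde G^mx\le-\frac{(1-\tilde q)\tilde\mu_m}{\bar\xi}x^T\Theta x,\quad x\in\R^N.
\end{align*}
Let $W=\sum_i\theta_i|z_i-z|^2$. Using (\ref{osl}), and diagonalizing each $\Gamma^m$ as in Lemma \ref{lyap}, we obtain $\dot W\le2(L_h-c\tilde\rho)W$.
\end{proof}

\begin{myrem}
The adaptive argument of \cite{liu} carries over. Under (\ref{new}), let $\dot c=\beta V$ with $\beta>0$ and $c(0)\ge0$, where $V$ is the function of Lemma \ref{lyap} for the matrix $Q_\theta$ in the proof of Theorem \ref{main}. For $c^\star>L_h/\rho$, the derivative of $V+\rho(c-c^\star)^2/\beta$ is at most $2(L_h-\rho c^\star)V$. So $c$ is bounded and $V$ is integrable. Since $\dot V\le2L_hV$, we get $V(t)\le e^{2L_h}\int_{t-1}^tV\to0$. The same argument applies to Theorem \ref{control}, with $W$ and $\tilde\rho$.
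\end{myrem}

\section{Conclusion}\label{con}

For one-sided Lipschitz nodes and strongly connected layers, we replaced $\ADSB$ by a strictly larger bound and obtained a pairwise synchronization test for any number of layers. The constant in this test cannot be raised for any $N\ge4$. The restriction on the NLEVec therefore reflects a real obstruction: two layers that each synchronize can fail together at every coupling strength. The size of a multi-weighted network excludes this only for two nodes, or for three nodes with two layers. Positive diagonal inner matrices exclude it for all networks only when they are proportional.

The examples in Theorem \ref{sharp} approach the constant as the spectral gap tends to zero. The best bound at a fixed gap remains open, as does the optimality of the constant for pinning control.

\end{document}
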